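# A Short Proof That Culling Solves the Additive Search Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baum, Boneh and Garrett showed that their Culling algorithm finds a hidden string of length $N$ over $L$ letters, with constant probability, in $O(\sqrt N\log L)$ generations and $O(NL\log N\log^2L)$ queries. We give a short, elementary proof of this theorem. The gain in one generation comes from the Cauchy–Schwarz inequality and a fourth moment, and the growth over many generations comes from one supermartingale. No limit theorem, comparison process or drift theorem is used. The proof covers every $N>L^2$, and it shows that a population smaller by a factor of order $\log L$ suffices.

## 1 Introduction

One of the early running time guarantees for a Genetic Algorithm (GA) is due to Baum, Boneh and Garrett [2]. It concerns the Additive Search Problem (ASP). A target string is hidden in $\{1,\dots,L\}^N$, and a query $x$ is answered with its *fitness*, the number of components in which it matches the target. Their algorithm, Culling, breeds children from a population of $M$ strings and keeps those whose fitness reaches the population mean. Their main result [2, Theorem 7] is the bound quoted in the abstract, for $M=128L\sqrt N\log N\log L$ and under their standing assumption $N>L^2$.

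The proof in [2] first estimates the advantage of a correct letter, or *allele*, using asymptotic expansions for sums of Bernoulli variables [6]. It then compares each allele count with an auxiliary Markov chain, iterates the generating function of that chain, and bounds the iterates by induction. A majority vote finally recovers the target.

We keep the plan of following each component until the vote succeeds, and replace both technical steps. For the first, we use the fact that the total fitness gain is a weighted sum of the advantages of the components. An exact identity compares any two advantages, so the total can be large only if every one of them is. For the second, we divide an allele count by a running product of growth factors and exponentiate. The result is a supermartingale, and one maximal inequality controls all generations at once.

The argument also covers populations of small variance, where the normal approximation fails and most children may be rejected. These are not treated in [2] (see Appendix A).

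We know of no other proof of the theorem, but related algorithms have been studied closely. Culling is a variant of the Univariate Marginal Distribution Algorithm, whose binary form with selection at the mean was considered by Shapiro [12]. For $L=2$ and truncation selection, Witt [14] and Dang, Lehre and Nguyen [5] obtained $O(\sqrt N)$ generations. Witt uses the unimodality of Bernoulli sums together with negative and variable drift theorems, while [5] uses the level-based theorem. Hamano et al. [8] and Adak and Witt [1] analyzed the compact GA on ASP by combining several drift theorems, and [1] obtains $O(NL\log N\log L)$ queries. That algorithm compares two children with each other, so it needs only the probability of a tie, which is easier to bound than the probability of a prescribed value. Doerr and Kötzing [7] treat multiplicatively growing binomial processes through doubling phases and Freedman's inequality.

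Several of our devices are borrowed. Allowing a frequency to slip by $1/(2L)$ is as in [1, 8]. Identity (1) below is a form of the Margulis–Russo formula [11], and bounding a first absolute moment by means of a fourth moment is standard [3]. Exponential supermartingales for allele counts go back to Moran [10] (see also [4]), and rescaling the exponent in each generation is familiar from branching processes [9]. Apart from the Cauchy–Schwarz, Hölder and Markov inequalities, the only result we quote is the maximal inequality for nonnegative supermartingales.

§2 describes the algorithm. §3 states and proves the theorem. §4 concludes.

## 2 Culling on the Additive Search Problem

Throughout, $L\ge2$ and $N>L^2$, so $N\ge5$. Logarithms are natural. The algorithm called GA2' in [2] is the following.

1. Query uniformly random strings until $M$ of them have fitness at least $N/L$. These form $P_1$. Set $t=1$.
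2. Breed a child by copying each component from an independent, uniformly chosen member of $P_t$. Query it, and keep it if its fitness is at least the mean fitness of $P_t$. Repeat until $M$ children have been kept. These form $P_{t+1}$. Stop if the target has been bred.
3. Query the majority word of $P_{t+1}$, which has a most frequent allele in each component. Stop if it is the target. Otherwise increase $t$ by one and return to step 2.

For the analysis we ignore the instructions to stop, so that $P_t$ is defined for every $t\ge1$. The actual run is an initial part of this process. We use the following notation.

1. $p_{t,i}$ is the fraction of $P_t$ that is correct in component $i$. We put $p_{0,i}=1/L$ and regard the uniform strings of step 1 as the children of generation 0.
2. $a_t$ is the probability, given the history up to generation $t$, that a child of generation $t$ is kept.
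3. $\delta=1/(22\sqrt N)$ and $s_t=\delta/a_t$.
4. $\tau$ is the first $t$ at which some $p_{t,i}$ is below $1/(2L)$, with $\tau=\infty$ if there is none.

Fix the history up to generation $t\ge0$. The components of a child are then correct independently, with probabilities $p_{t,i}$. The child is kept when its fitness is at least its own expectation $\sum_ip_{t,i}$, so $a_t>0$. The members of $P_{t+1}$ are independent copies of a child conditioned on being kept.

## 3 Running time analysis

**Theorem 1** *Let $M\ge88L\sqrt N\log N$. With probability at least $1/2$, algorithm GA2' finds the target within $O(\sqrt N\log L)$ generations and $O(M\sqrt N\log L)$ queries. The implied constants are absolute.*

Since $128\log2>88$, we may take $M=128L\sqrt N\log N\log L$. This gives $O(NL\log N\log^2L)$ queries, which is Theorem 7 of [2]. The smallest permitted $M$ gives $O(NL\log N\log L)$ queries.

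### 3.1 Gain in one generation

The first lemma shows that culling favors every correct allele. The guaranteed gain is inversely proportional to the probability of keeping a child, so an expensive generation makes correspondingly more progress.

**Lemma 2** *Let $Z_1,\dots,Z_N$ be independent Bernoulli variables with means $p_j\ge1/(2L)$. Let $S=\sum_jZ_j$ and $\mu=E[S]$. Let $A$ be the event $S\ge\mu$, and put $a=\Pr[A]$. Then $a\ge\delta$, and for every $i$,*

$$\Pr[Z_i=1\mid A]\ \ge\ p_i+\frac{\delta}{a}\,p_i(1-p_i).$$

**Proof** Write $Y_j=Z_j-p_j$, $v_j=p_j(1-p_j)$, $\sigma^2=\sum_jv_j$ and $k=\lceil\mu\rceil$. Let $B_j$ be the event $S-Z_j=k-1$, on which component $j$ decides whether $A$ occurs, and put $b_j=\Pr[B_j]$. Since $1_A=1_{\{S-Z_j\ge k\}}+Z_j1_{B_j}$, independence gives

$$E[Y_j1_A]=v_jb_j.\tag{1}$$

Thus $\Pr[Z_i=1\mid A]=p_i+v_ib_i/a$, and it suffices to show that $z=\min(a,b_i)$ is at least $\delta$.

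If $\sum_j(1-p_j)\le2/3$, then $k=N$. The outcome $Z_1=\dots=Z_N=1$ then lies in both $A$ and $B_i$ and has probability at least $1/3$, so we are done. Otherwise $\sigma^2\ge\frac1{2L}\sum_j(1-p_j)\ge\frac1{3L}$, and we bound

$$G=E[(S-\mu)1_A]=\sum_jv_jb_j$$

from both sides.

*Upper bound.* For $j\ne i$, let $c$ and $d$ be the probabilities that $S-Z_i-Z_j$ equals $k-2$ and $k-1$, respectively. Then

$$b_i=p_jc+(1-p_j)d,\qquad b_j=p_ic+(1-p_i)d,\qquad E[Y_j1_{B_i}]=v_j(c-d).$$

Hence

$$v_jb_j=v_jb_i+(p_i-p_j)\,E[Y_j1_{B_i}],$$

which also holds trivially for $j=i$. Sum over $j$. The variable $\sum_j(p_i-p_j)Y_j$ has second moment at most $\sigma^2$, so Cauchy–Schwarz gives $G\le\sigma^2b_i+\sigma\sqrt{b_i}$. Applied to the definition of $G$, it also gives $G\le\sigma\sqrt a$. Therefore

$$G\le\sigma^2z+\sigma\sqrt z.\tag{2}$$

*Lower bound.* We have $E|S-\mu|=2G$ and $E(S-\mu)^4\le\sum_jE[Y_j^4]+3\sigma^4\le\sigma^2+3\sigma^4$. Hölder's inequality says that $\sigma^6\le(E|S-\mu|)^2\,E(S-\mu)^4$, so

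$$G\ge\frac{\sigma^2}{2\sqrt{1+3\sigma^2}}.\tag{3}$$

Now $1+3\sigma^2\le1+3N/4\le N$ and $3+\sigma^{-2}\le3+3L\le\frac92\sqrt N$. So (2) and (3) give

$$\frac12\ \le\ z\sqrt{1+3\sigma^2}+\sqrt{z\,(3+\sigma^{-2})}\ \le\ z\sqrt N+\sqrt{\tfrac92\,z\sqrt N}.$$

If $z\sqrt N$ were below $1/22$, the right side would be below $(1+\sqrt{99})/22<1/2$. Hence $z\ge\delta$. □

In particular, $\delta\le s_t\le1$ for all $t<\tau$.

### 3.2 Growth over many generations

The second lemma shows that random sampling costs only a constant factor in the growth rate, together with a single loss of $1/(2L)$.

**Lemma 3** *Let $M\ge88L\sqrt N\log N$. Fix a component $i$ and a stopping time $r$. With probability at least $1-N^{-2}$, every integer $t$ with $r\le t\le\tau$ satisfies*

$$p_{t,i}>\Big(p_{r,i}-\frac1{2L}\Big)g_t,\qquad\text{where}\quad g_t=\prod_{u=r}^{t-1}\Big(1+\frac{s_u(1-p_{u,i})}4\Big).\tag{4}$$

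**Proof** Condition on the history up to generation $r$. We may assume that $r$ is finite and $r\le\tau$, since otherwise nothing is claimed. We show that

$$W_t=\exp(-\delta Mp_{t,i}/g_t),\qquad t\ge r,$$

stopped at $\tau$, is a supermartingale.

Fix the history up to a generation $t$ with $r\le t<\tau$. It determines $p=p_{t,i}$ and $h=s_t(1-p)$, and hence also $g_{t+1}=g_t(1+h/4)$ and $\alpha=\delta/g_{t+1}\le\delta$. By Lemma 2, $Mp_{t+1,i}$ is a sum of $M$ independent Bernoulli variables with a common mean $q\ge p(1+h)$. Since $e^x\le1+x+\frac23x^2$ for $|x|\le\frac12$, each such variable $Z$ satisfies

$$E[e^{-\alpha Z}]=e^{-\alpha q}E[e^{-\alpha(Z-q)}]\le\exp\Big(-\alpha q\big(1-\tfrac23\alpha(1-q)\big)\Big).$$

We have $\alpha(1-q)\le h$, because $\alpha\le s_t$ and $q\ge p$. As also $\alpha\le1/8$,

$$q\big(1-\tfrac23\alpha(1-q)\big)\ \ge\ p\big(1+h-\tfrac23h-\tfrac23\alpha h\big)\ \ge\ p(1+h/4).$$

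Multiplying over the $M$ variables gives $E[W_{t+1}]\le\exp(-\alpha Mp(1+h/4))=W_t$, as required.

The maximal inequality [13] states that a nonnegative supermartingale starting at $w>0$ ever reaches $\lambda w$ with probability at most $1/\lambda$. So with probability at least $1-N^{-2}$ we have $W_t<N^2W_r$ whenever $r\le t\le\tau$. Taking logarithms, and using $\delta M\ge4L\log N$,

$$\frac{p_{t,i}}{g_t}>p_{r,i}-\frac{2\log N}{\delta M}\ge p_{r,i}-\frac1{2L}.\qquad\square$$

### 3.3 Counting generations and queries

**Proof of Theorem 1** Let $T$ be the first $t$ such that $t=\tau$ or $\sum_{u<t}s_u\ge17\log L$. Since $s_u\le1$ for $u<T$, we always have

$$T\ \le\ \sum_{u<T}\frac1{a_u}\ =\ \frac1\delta\sum_{u<T}s_u\ \le\ H,\qquad\text{where}\quad H=22\sqrt N\,(17\log L+1).$$

The history up to generation $u$ determines whether $u<T$. Given that history, building $P_{u+1}$ takes $M/a_u$ queries on average. So the expected number of queries spent building $P_1,\dots,P_T$ is at most $MH$. By Markov's inequality, the number spent is at most $10MH$ with probability at least $9/10$. The majority words add at most $H$ queries.

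For each $i$, apply Lemma 3 with $r=0$ and again with $r=r_i$, the first time that $p_{t,i}\ge3/4$. All $2N$ conclusions hold with probability at least $1-2/N\ge3/5$. Assume that they do. Then (4) with $r=0$ gives $p_{t,i}>1/(2L)$ for all $i$ and all $t\le\tau$. Hence $\tau=\infty$ and $\sum_{u<T}s_u\ge17\log L$.

We claim that $p_{T,i}>1/2$ for every $i$. If $r_i\le T$, then (4) with $r=r_i$ gives $p_{T,i}>\frac34-\frac1{2L}\ge\frac12$. Otherwise $1-p_{u,i}>1/4$ for all $u<T$. Since $1+s/16\ge e^{s/17}$ for $0\le s\le1$, (4) with $r=0$ gives

$$p_{T,i}>\frac1{2L}\prod_{u<T}\Big(1+\frac{s_u}{16}\Big)\ge\frac1{2L}\,e^{\log L}=\frac12.$$

So the majority word of $P_T$ is the target. As $T\ge17\log L>2$, step 3 queries this word unless the target was found earlier. Thus, with probability at least $1-\frac25-\frac1{10}=\frac12$, the algorithm succeeds within $H$ generations and $(10M+1)H$ queries. □

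## 4 Conclusion

The running time of Culling follows from two facts. Every correct allele has an advantage of order at least $1/(a_t\sqrt N)$, and a population of order $L\sqrt N\log N$ is large enough that sampling does not undo it. Progress and cost are then both measured by the sum $\sum_t1/a_t$.

Baum, Boneh and Garrett also conjecture that a population of varying size achieves $O(\sqrt N)$ generations and $O(N\log^2N\log L)$ queries [2, Conjecture 2]. The argument given here does not settle that conjecture.

## Appendix A: Populations of Small Variance

This appendix is not used in the proof. Two examples explain why Lemma 2 differs from its counterpart, Lemma 8 of [2].

If the frequencies are $(\epsilon,1,\dots,1)$, a child is kept with probability $\epsilon$. So an individual generation need not cost $O(M)$ queries, as the count in [2] supposes. This is why §3.3 bounds $\sum_u1/a_u$ as well as the number of generations.

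If the frequencies are $(\epsilon,1-\epsilon,1,\dots,1)$, a child is rejected exactly when its first two components are both wrong. A kept child is therefore correct in the first component with probability $\epsilon/(1-\epsilon+\epsilon^2)$. Lemma 8 of [2], as stated, would make this probability at least $\epsilon+\epsilon(1-\epsilon)/4$. At $\epsilon=1/10$ the true value is $10/91<0.11$, while the claimed bound is $0.1225$. That lemma thus needs a lower bound on the variance, which its proof invokes but which is not verified along the run. Lemma 2 needs only $p_j\ge1/(2L)$, and Lemma 3 maintains this condition.
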